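\documentclass[a4paper,12pt,conference,onecolumn]{IEEEtran}
\usepackage[left=3cm,right=3cm,top=2.5cm,bottom=3cm]{geometry}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\def\cT{\mathcal{T}}
\def\cS{\mathcal{S}}
\def\Eb{\overline{E}^c}

\title{A Short Proof of the Optimal Storage Schedule for Renewable Energy Communities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An energy community that is rewarded for self-consumption can lower its bill by
storing surplus generation. Zanvettor, Casini and Vicino gave necessary
optimality conditions and an explicit optimal schedule for this problem. Their
model has known profiles, constant prices with a positive selling price, and a
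lossy aggregate storage that starts and ends empty, with no limit on capacity or
discharge rate. In this paper, both results are obtained from one inequality,
under the same assumptions. When the incentive exceeds the cost of storage
losses, any feasible schedule costs more than the explicit one by at least a
fixed positive multiple of its total violation of the conditions. The proof
consists of an identity for the cost and an energy balance split at a single time.
\end{abstract}

\section{Introduction}
Renewable energy communities (RECs) allow households and businesses to benefit
jointly from local generation. Under the Italian incentive scheme, a REC is paid
in each period for the smaller of two quantities: the energy its members draw
from the grid and the renewable energy they inject. A storage can increase this
payment by moving energy from periods of surplus to periods of deficit, but part
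of the energy is lost on the way.

This trade-off is analyzed by Zanvettor, Casini and Vicino in \cite{ZCV}. Their
Theorems~1 and~2 state that an optimal schedule never charges more than the
current surplus and never discharges more than the current deficit. An explicit
optimal schedule is then derived from these conditions. The same authors study
commands for the individual units in \cite{ZCVenergies}, and explicit solutions
and their robustness in \cite{ZCVjes}. Only the abstracts of these two articles
were consulted, so the comparison of proofs below refers to \cite{ZCV}. Greedy
rules are also known to minimize unserved energy in related storage models
\cite{CZ,ETA,Zachary}. The closest of these is \cite{Zachary}, where the surplus
and deficit bounds on the net storage flow are part of the definition of
feasibility. A dual certificate for a storage dispatch rule is constructed in
\cite{Zhang}.

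\subsection*{Contribution}
The argument in \cite{ZCV} has several stages. Simultaneous charging and
discharging is excluded first. Two perturbations of an optimal schedule are then
shown to be feasible, and they are used to establish four conditions by
contradiction. Finally, the problem is reformulated and each control is taken as
large as the new constraints allow.

In this paper, these stages are replaced by a direct comparison of an arbitrary
feasible schedule with the explicit one. The four conditions are encoded in a
single number $W\ge0$, which vanishes exactly when they all hold. The cost turns
out to be an affine function of $W$ and of the total discharge, and a violation
$W$ allows at most $W$ units of extra discharge. Necessity of the conditions and
optimality of the explicit schedule follow together. No schedule is perturbed,
and no external result is used, not even linear programming duality.

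The model, the conditions, the incentive threshold and the schedule are due to
\cite{ZCV}. Lemma~\ref{lem:cost} below identifies the slack in an inequality
used in the proof of \cite[Proposition~2]{ZCV}. Certifying a flow by a tight cut
is the classical idea of Ford and Fulkerson \cite{FF}, and splitting time at an
instant when a buffer is empty is standard for Lindley's recursion
\cite{Lindley}. The point of this paper is that the same cut also controls the
schedules that violate the conditions.

\subsection*{Paper organization}
Section~\ref{sec:formulation} recalls the model, and
Section~\ref{sec:optimization} contains the results and their proofs. A small
example is worked out in Section~\ref{sec:results}.
Section~\ref{sec:conclusion} concludes.

\subsection*{Notation}
Time indices in sums range over $\cT=\{0,\dots,T-1\}$, subject to any indicated
restriction, and empty sums are zero. The superscript $^*$ marks an optimal
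schedule, while $^\circ$ marks the explicit schedule defined in
Section~\ref{sec:optimization}.

\section{Problem Formulation}\label{sec:formulation}
We use the community-level model of \cite{ZCV}. For each $t\in\cT$, three
nonnegative numbers are given: the demand $L(t)$, the generation $R(t)$, and the
energy $\Eb(t)$ available for charging. The way they are computed from the
profiles of the members plays no role in what follows.

A schedule $\cS$ consists of the charged energies $E^c(t)$ and the discharged
energies $E^d(t)$, $t\in\cT$. Given an efficiency $0<\eta<1$, it is
\emph{feasible} if the stored energy $S(t)$ and the controls satisfy
\begin{align}
 &S(t+1)=S(t)+\eta E^c(t)-\frac1\eta E^d(t) &&\forall t\in\cT,\label{eq:dyn}\\
 &0\le E^c(t)\le\Eb(t),\qquad 0\le E^d(t)\le\eta S(t) &&\forall t\in\cT,\label{eq:bounds}\\
 &S(0)=S(T)=0.\label{eq:ends}
\end{align}
In particular, $S(t)\ge0$ for $t=0,\dots,T$. The injected energy is
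$G(t)=R(t)-E^c(t)+E^d(t)$. The self-consumption without and with storage is
\[
 A^0(t)=\min\{L(t),R(t)\},\qquad A^s(t)=\min\{L(t),G(t)\}.
\]
Let $c^p$ be the purchase price, $c^s>0$ the selling price and $k\ge0$ the
incentive per unit of self-consumption.

\begin{problem}\label{pb:main}
Minimize, over all feasible schedules, the community cost
\[
 \hat J=\sum_t\bigl(c^pL(t)-c^sG(t)-kA^s(t)\bigr).
\]
\end{problem}

This is Problem~1 of \cite{ZCV}. Problem~2 of that paper differs from it by an
additive constant in the cost, so it has the same optimal schedules. We denote
by $\hat J^0$ the cost of the \emph{idle} schedule $E^c\equiv E^d\equiv0$, and
by
\[
 \alpha=c^s\,\frac{1-\eta^2}{\eta^2}>0
\]
the sales revenue lost per unit of discharged energy.

\section{Optimal Storage Operation}\label{sec:optimization}
Define the surplus, the deficit and the storable surplus by
\[
 p(t)=R(t)-A^0(t),\qquad q(t)=L(t)-A^0(t),\qquad a(t)=\min\{\Eb(t),p(t)\}.
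\]
All three are nonnegative, and $p(t)q(t)=0$. For a feasible schedule, set
\begin{equation}\label{eq:w}
 w(t)=\max\{E^c(t)-p(t),\;E^d(t)-q(t)\},\qquad
 W=\sum_t w(t),\qquad D=\sum_t E^d(t).
\end{equation}
One of $p(t)$ and $q(t)$ is zero, so $w(t)\ge0$. Therefore
\begin{equation}\label{eq:W0}
 W=0\quad\Longleftrightarrow\quad
 E^c(t)\le p(t)\ \text{ and }\ E^d(t)\le q(t)\quad\forall t\in\cT.
\end{equation}
Summing \eqref{eq:dyn} over $t<n$ gives the energy balance
\begin{equation}\label{eq:balance}
 D=\eta^2\sum_{t<n}E^c(t)-\eta S(n)+\sum_{t\ge n}E^d(t),\qquad n=0,\dots,T.
\end{equation}

The first lemma shows that the cost depends only on $D$ and $W$.

\begin{lemma}\label{lem:cost}
Every feasible schedule satisfies $A^s(t)=A^0(t)+E^d(t)-w(t)$ for all
$t\in\cT$, and
\begin{equation}\label{eq:cost}
 \hat J=\hat J^0-(k-\alpha)D+kW.
\end{equation}
\end{lemma}
\begin{proof}
Subtracting $A^0(t)$ from both arguments of the minimum defining $A^s(t)$,
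\[
 A^s(t)-A^0(t)=\min\{q(t),\;p(t)-E^c(t)+E^d(t)\}=E^d(t)-w(t).
\]
Thus, relative to the idle schedule, the incentive grows by $k(D-W)$. By
\eqref{eq:balance} with $n=T$, the total charge is $D/\eta^2$. Hence the sales
revenue falls by $c^s(D/\eta^2-D)=\alpha D$.
\end{proof}

This already settles the case of a small incentive.

\begin{proposition}\label{prop:small}
If $0\le k\le\alpha$, the idle schedule is optimal, and every optimal schedule
has $W=0$.
\end{proposition}
\begin{proof}
By \eqref{eq:cost}, $\hat J-\hat J^0=(\alpha-k)D+kW$ is a sum of two nonnegative
terms. So the idle schedule is optimal, and both terms vanish at any optimum. If
$k>0$, this gives $W=0$. If $k=0$, it gives $D=0$; the total charge $D/\eta^2$
is then zero too, and again $W=0$.
\end{proof}

We now introduce the explicit schedule $\cS^\circ$. It is generated by
\eqref{eq:dyn}, starting from $S(0)=0$, with
\begin{equation}\label{eq:rule}
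 E^d(t)=\min\{q(t),\,\eta S(t)\},\qquad
 E^c(t)=\min\Bigl\{a(t),\,\frac{y(t)}{\eta^2}\Bigr\},
\end{equation}
where
\[
 y(t)=\sum_{\tau\ge t}q(\tau)-\eta S(t)
\]
is the part of the remaining deficit that the stored energy does not yet cover.

\begin{lemma}\label{lem:rule}
The schedule $\cS^\circ$ is feasible and $W^\circ=0$. Moreover, it satisfies
\begin{equation}\label{eq:tight}
 E^c(t)=a(t)\ \ \forall t<m,\qquad S(m)=0,\qquad E^d(t)=q(t)\ \ \forall t\ge m
\end{equation}
for some $m\in\{0,\dots,T\}$.
\end{lemma}
\begin{proof}
We show by induction that $S(t)\ge0$ and $y(t)\ge0$, which is clear at $t=0$. If
this holds at $t\in\cT$, then the controls \eqref{eq:rule} satisfy
\eqref{eq:bounds}, and $S(t+1)\ge0$. There are two cases.
\begin{itemize}
\item[(a)] $E^d(t)=q(t)$. Then $y(t+1)=y(t)-\eta^2E^c(t)\ge0$.
\item[(b)] $E^d(t)<q(t)$. Then $E^d(t)=\eta S(t)$, and $q(t)>0$ forces
$E^c(t)=a(t)=0$. So $S(t+1)=0$, whence $y(t+1)\ge0$.
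\end{itemize}
This completes the induction. Since $0\le y(T)=-\eta S(T)\le0$, the schedule is
feasible, and $W^\circ=0$ by \eqref{eq:W0}.

Let $m-1$ be the last time at which (b) occurs, with $m=0$ if it never does. The
last two statements in \eqref{eq:tight} are immediate. For the first, suppose
that $E^c(t)<a(t)$. Then (a) holds at $t$ and $\eta^2E^c(t)=y(t)$, so
$y(t+1)=0$. Whenever $y(\tau)=0$ with $\tau\in\cT$, we have
$\eta S(\tau)\ge q(\tau)$, so (a) holds at $\tau$ and $y(\tau+1)=0$. Thus (b)
does not occur from $t$ onwards, that is, $t\ge m$.
\end{proof}

The main inequality follows by evaluating the energy balance at time $m$.

\begin{theorem}\label{th:gap}
Let $k>\alpha$. Every feasible schedule satisfies
\begin{equation}\label{eq:gap}
 \hat J\ge\hat J^\circ+\alpha W.
\end{equation}
In particular, $\cS^\circ$ is optimal for Problem~\ref{pb:main}.
\end{theorem}
\begin{proof}
By \eqref{eq:bounds} and \eqref{eq:w}, we have $E^c(t)\le a(t)+w(t)$ and
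$E^d(t)\le q(t)+w(t)$. Insert these bounds in \eqref{eq:balance}. Since
$S(n)\ge0$ and $\eta<1$,
\begin{equation}\label{eq:cut}
 D\le C(n)+W,\qquad\text{where}\quad
 C(n)=\eta^2\sum_{t<n}a(t)+\sum_{t\ge n}q(t).
\end{equation}
On the other hand, \eqref{eq:balance} and \eqref{eq:tight} give $D^\circ=C(m)$.
Hence $D-D^\circ\le W$, and \eqref{eq:cost} with $W^\circ=0$ yields
\[
 \hat J-\hat J^\circ=kW-(k-\alpha)(D-D^\circ)\ge kW-(k-\alpha)W=\alpha W.
 \qedhere
\]
\end{proof}

The next statement contains both Theorem~1 and Theorem~2 of \cite{ZCV}.

\begin{theorem}\label{th:conditions}
For any $k\ge0$, every optimal schedule of Problem~\ref{pb:main} satisfies, for
all $t\in\cT$,
\begin{align}
 E^{c^*}(t)=0,\quad E^{d^*}(t)\le L(t)-R(t) &\qquad\text{if }L(t)\ge R(t),\label{eq:deficit}\\
 E^{d^*}(t)=0,\quad E^{c^*}(t)\le R(t)-L(t) &\qquad\text{if }L(t)\le R(t).\label{eq:surplus}
\end{align}
\end{theorem}
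\begin{proof}
By \eqref{eq:W0}, these conditions say exactly that $W^*=0$. This follows from
\eqref{eq:gap} if $k>\alpha$, and from Proposition~\ref{prop:small} otherwise.
\end{proof}

\begin{remark}
The rule \eqref{eq:rule} is the one given at the end of
\cite[Section~III]{ZCV}. Indeed, since $S(t),y(t)\ge0$, for $L(t)>R(t)$ it reads
$E^c(t)=0$ and $E^d(t)=\min\{L(t)-R(t),\eta S(t)\}$. For $L(t)\le R(t)$ it reads
$E^d(t)=0$ and
\[
 E^c(t)=\min\Bigg\{\Eb(t),\;R(t)-L(t),\;
 -\frac{S(t)}{\eta}+\sum_{\tau>t:\,L(\tau)>R(\tau)}\frac{L(\tau)-R(\tau)}{\eta^2}\Bigg\}.
\]
Two further results of \cite{ZCV} are now immediate. Theorem~\ref{th:conditions}
gives $E^{c^*}(t)E^{d^*}(t)=0$, which is Proposition~1 there.
Lemma~\ref{lem:cost} with $W^*=0$ gives $A^{s^*}(t)=A^0(t)+E^{d^*}(t)$, which is
Corollary~1 there.
\end{remark}

The equality case of the proof describes all optimal schedules.

\begin{corollary}\label{cor:all}
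Let $k>\alpha$, and let $m$ be as in Lemma~\ref{lem:rule}. For a feasible
schedule, the following are equivalent:
\begin{itemize}
\item[(i)] it is optimal for Problem~\ref{pb:main};
\item[(ii)] it maximizes $D$ among the feasible schedules with $W=0$;
\item[(iii)] it satisfies $W=0$ and \eqref{eq:tight}.
\end{itemize}
The optimal cost is $\hat J^0-(k-\alpha)\min_{0\le n\le T}C(n)$.
\end{corollary}
\begin{proof}
Optimal schedules have $W=0$, and on such schedules the cost \eqref{eq:cost}
strictly decreases with $D$. So (i) and (ii) both mean that $W=0$ and
$D=D^\circ=C(m)$. When $W=0$, \eqref{eq:balance} expresses $C(m)-D$ as the sum of
nonnegative terms
\[
 \eta^2\sum_{t<m}\bigl(a(t)-E^c(t)\bigr)+\eta S(m)+\sum_{t\ge m}\bigl(q(t)-E^d(t)\bigr),
\]
which vanishes exactly when \eqref{eq:tight} holds. Finally, \eqref{eq:cut}
applied to $\cS^\circ$ gives $C(m)=D^\circ\le C(n)$ for all $n$, and the optimal
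cost follows from \eqref{eq:cost}.
\end{proof}

The equivalence of (i) and (ii) is the reduction to Problem~3 of \cite{ZCV}.

\section{Numerical Example}\label{sec:results}
The following example can be checked by hand and is not needed for the proofs.
As in \cite{ZCV}, take $\eta=0.9$, $c^s=0.18$ and $k=0.12$, so that
$\alpha=19/450<k$. Let $T=5$ and $\Eb=R$, with the profiles shown in
Table~\ref{tab:example}.

\begin{table}[ht]
\centering
\caption{Profiles and explicit schedule}\label{tab:example}
\begin{tabular}{c|rrrrr}
 $t$      & 0   & 1   & 2   & 3   & 4   \\ \hline
 $L(t)$   & 0   & 100 & 0   & 0   & 162 \\
 $R(t)$   & 100 & 0   & 100 & 200 & 0   \\ \hline
 $S(t)$   & 0   & 90  & 0   & 90  & 180 \\
 $y(t)$   & 262 & 181 & 162 & 81  & 0   \\
 $E^c(t)$ & 100 & 0   & 100 & 100 & 0   \\
 $E^d(t)$ & 0   & 81  & 0   & 0   & 162
\end{tabular}
\end{table}

The only deficit not fully met is at $t=1$, so $m=2$. The total discharge is
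$D^\circ=C(2)=0.81\cdot100+162=243$, and the saving over the idle schedule is
$(k-\alpha)D^\circ=18.90$. The optimum is not unique: by
Corollary~\ref{cor:all}, one may instead charge $0$ at $t=2$ and $200$ at $t=3$.

The example also shows that the constant $\alpha$ in \eqref{eq:gap} cannot be
increased in general. For $0<\varepsilon\le81$, add $\varepsilon/\eta^2$ to
$E^c(3)$ and $\varepsilon$ to $E^d(4)$ in Table~\ref{tab:example}. The resulting
schedule is feasible, with $W=\varepsilon$ and $D=D^\circ+\varepsilon$. By
\eqref{eq:cost}, its cost is exactly $\hat J^\circ+\alpha W$.

\section{Conclusions}\label{sec:conclusion}
For the aggregate model of \cite{ZCV} with $k>\alpha$, the optimality conditions
and the optimality of the explicit schedule both follow from the inequality
$\hat J\ge\hat J^\circ+\alpha W$. For $0\le k\le\alpha$, the cost identity alone
gives the conditions and shows that the idle schedule is optimal. The argument
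relies on constant prices and unlimited storage capacity. Extending it beyond
these assumptions is left open.

\end{document}
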